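# Essential Holes of the Weakly Efficient Solution Set for Optimization with Cone-Convex Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

We ask which holes of a weakly efficient solution set survive all small perturbations of the problem. The feasible set is a convex body in $\mathbb R^n$. The objective and its perturbations are continuous, compact-valued, cone-convex maps into a Banach space of dimension $m$, $2\le m\le\infty$, ordered by a closed convex pointed cone with nonempty interior. We first show that problems with a surviving rational Čech cohomology class of degree $j\ge1$ exist if and only if $j\le\min\{n-1,\,2m-n-1\}$. We then show that, for most problems in the sense of Baire category, the solution set has infinite Betti number in each of these degrees and no cohomology in the other positive degrees. When $m=n=2$, most solution sets are Sierpiński carpets.

**Key words:** Cone-Convex Set-Valued Map, Weakly Efficient Solution, Essential Component, Essential Hole, Sierpiński Carpet.

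**AMS (MOS) subject classification:** 90C29, 90C31, 54E52, 55N05.

## 1 Introduction and Preliminaries

The aim of this paper is to study the stability of the shape of a weakly efficient solution set. Luo [9] calls a solution, or a component of the solution set, essential if every nearby problem has a solution close to it, and proves that a connected solution set is an essential component. Components are detected by cohomology in degree zero. We introduce the corresponding notion in positive degree, an *essential hole*, and ask when essential holes exist.

There are none if arbitrary continuous perturbations are allowed, and none for single-valued cone-convex objectives (Theorem 3.1). For cone-convex set-valued problems with $n$ variables and $m$ criteria, under the assumptions listed below, they exist exactly in the degrees
$$1\le j\le \nu:=\min\{n-1,\ 2m-n-1\}$$
(Theorems 3.2 and 3.3). Most such problems have infinitely many independent essential holes in each of these degrees (Theorem 4.1). The main tool is Theorem 2.1. For a dense set of problems, it allows the optimal decisions to be displaced in any small continuous way inside the feasible set while the problem stays cone-convex.

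Earlier work points to simple solution sets. In [5], Gong studies connectedness for convex problems with set-valued maps. Contractibility theorems are classical for single-valued problems (see [8]), and in [2] they are obtained for solutions defined by set relations. In [6], the authors show that the Pareto set of a smooth strongly convex map $\mathbb R^n\to\mathbb R^m$ is a topological simplex after a generic linear perturbation, provided $n\ge m$ and $n>2m-4$. In contrast, we find that for cone-convex set-valued maps, contractibility fails on an open dense set of problems whenever $2\le n\le 2m-2$.

Throughout, $V\subset\mathbb R^n$ is compact and convex with nonempty interior. The real Banach space $Y$ has dimension $m\in\{2,3,\dots,\infty\}$, and $C\subset Y$ is a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$. If $m=\infty$, then $\nu=n-1$. We consider the problem of [9], with the objective defined on the feasible set:
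$$\text{(MP)}\qquad \min\nolimits_{\operatorname{int}C}F(x)\quad\text{s.t. } x\in V .$$

**Definition 1.1:** A point $x\in V$ is a weakly efficient solution if $(y-F(V))\cap\operatorname{int}C=\emptyset$ for some $y\in F(x)$. The set of these points is denoted by $S(F)$.

Let $M$ be the space of continuous maps $F:V\to2^Y$ with nonempty compact values. It is complete for the metric $\rho(F,F')=\sup_x d_H(F(x),F'(x))$, where $d_H$ is the Hausdorff metric. As in [9], $F$ is *essential relative to $M$* if each neighborhood of each point of $S(F)$ meets $S(F')$ for all $F'\in M$ close enough to $F$.

**Definition 1.2:** A map $F\in M$ is cone-convex if
$$tF(x)+(1-t)F(x')\subset F(tx+(1-t)x')+C\qquad(x,x'\in V,\ 0\le t\le1).$$
These maps form the set $M_c$, and the single-valued ones form the set $M_s$.

Fix $e\in Y$ such that $C$ contains the closed ball of radius one about $e$, and put
$$\Lambda=\{\lambda\in Y^*:\lambda\ge0\text{ on }C,\ \lambda(e)=1\}.$$
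This convex set lies in the unit ball of $Y^*$ and separates the points of $Y$. We give it the weak\* topology, in which it is compact. If $m<\infty$, it is an $(m-1)$-cell. Here a $k$-cell is a space homeomorphic to $[0,1]^k$.

We use the scalarizing function of [4] in the form
$$\varphi_F(x,y)=\min\{t:y+te\in F(x)+C\}=\min_{z\in F(x)}\max_{\lambda\in\Lambda}\lambda(z-y).$$
It is continuous on $V\times Y$. It is nonpositive exactly when $y\in F(x)+C$, and negative exactly when $y\in F(x)+\operatorname{int}C$. Moreover, $F\in M_c$ if and only if $\varphi_F$ is convex. Since $|\varphi_F-\varphi_{F'}|\le\rho(F,F')$, the set $M_c$ is closed in $M$ and is therefore complete.

Put $h_F(x,\lambda)=\min\lambda(F(x))$, and let $\sigma_F(\lambda)$ be the set of minimizers of $h_F(\cdot,\lambda)$ on $V$.

**Lemma 1.1:** ([9, Theorem 2.1]) *The mapping $S:M\to2^V$ is upper semicontinuous (usc) and has nonempty compact values.*

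**Lemma 1.2:** *For $F\in M$, we have $\bigcup_{\lambda\in\Lambda}\sigma_F(\lambda)\subset S(F)$, with equality if $F\in M_c$.*

**Proof:** This is the usual linear scalarization. The inclusion holds because each $\lambda\in\Lambda$ is positive on $\operatorname{int}C$. For the converse, take $y$ as in Definition 1.1 and separate the disjoint convex sets $F(V)+C$ and $y-\operatorname{int}C$. □

We write $H^j$ for Čech cohomology with rational coefficients and use its standard properties [11, Chapter 6]. It agrees with singular cohomology on manifolds and polyhedra. It is also *continuous*: a class on a compact subset $A$ of a manifold extends to a neighborhood, and a class on a neighborhood that vanishes on $A$ vanishes on a smaller neighborhood. For compact $A\subset\mathbb R^n$, we have $H^j(A)=0$ when $j\ge n$.

Spaces $\mathcal C(\cdot,\cdot)$ of continuous maps carry the uniform metric.

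## 2 Solution Mapping of Cone-Convex Problems

Let $M_0$ be the set of $F\in M_c$ for which every $\sigma_F(\lambda)$ is a singleton $\{s_F(\lambda)\}$. By Lemma 1.2, $S(F)=s_F(\Lambda)$ for $F\in M_0$.

**Lemma 2.1:** *The set $M_0$ is a dense $G_\delta$ in $M_c$. The map $F\mapsto s_F$ is continuous from $M_0$ to $\mathcal C(\Lambda,V)$, and each $F\in M_0$ is essential relative to $M$.*

**Proof:** The function $h_F(x,\lambda)$ is jointly continuous in $(F,x,\lambda)$, so $(F,\lambda)\mapsto\sigma_F(\lambda)$ is usc. Since $\Lambda$ is compact, the condition that $\operatorname{diam}\sigma_F(\lambda)<1/i$ for all $\lambda$ is open in $F$. Thus $M_0$ is a $G_\delta$. It is dense because adding $\eta|x|^2e$ to $F(x)$, with $\eta>0$, makes every $h_F(\cdot,\lambda)$ strictly convex.

Upper semicontinuity gives joint continuity of $s_F(\lambda)$ on $M_0\times\Lambda$, and hence continuity of $F\mapsto s_F$. It also shows that the nonempty set $\sigma_{F'}(\lambda)\subset S(F')$ is close to $s_F(\lambda)$ whenever $F'\in M$ is close to $F\in M_0$. □

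**Definition 2.1:** A map $F\in M_c$ is *rotund* if $\varphi_F((p+p')/2)<0$ for any two distinct points $p,p'$ of its graph.

Let $F$ be rotund. For each $\lambda\in\Lambda$, the function $(x,y)\mapsto\lambda(y)$ has exactly one minimizer $(s_F(\lambda),y_F(\lambda))$ on the graph of $F$. The graph is compact, so $y_F$ is continuous, and $E_F=y_F(\Lambda)$ is a compact subset of $Y$. By uniqueness, $y_F(\lambda)=y_F(\mu)$ implies $s_F(\lambda)=s_F(\mu)$. Hence
$$s_F=x_F\circ y_F$$
for a continuous map $x_F:E_F\to V$.

**Lemma 2.2:** *Let $k$ be an integer with $1\le k\le m-1$. There is a dense set of rotund maps $F\in M_c$ with the following property: for every nonempty relatively open $W\subset E_F$, some $k$-simplex in $\Lambda$ is mapped injectively into $W$ by $y_F$. If $m<\infty$, the rotund maps with $y_F$ injective are dense in $M_c$.*

**Proof:** Let $F_0\in M_c$. Since $F_0(V)$ is a compact metric space, some sequence $\lambda_i\in\Lambda$ separates its points. For $\eta>0$, define
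$$u(x,y)=|x|^2+\sum_{i\ge1}2^{-i}\exp\lambda_i(y),\qquad F_1(x)=\{y+\eta u(x,y)e:y\in F_0(x)\}.$$
The function $u$ is continuous, convex, and nondecreasing in $y$ for the order given by $C$.

Let $p,p'$ lie in the graph of $F_0$, and write $tp+(1-t)p'=(x_t,y_t)$. Choose $z\in F_0(x_t)$ with $y_t-z\in C$. The corresponding convex combination of values of $F_1$ exceeds $z+\eta u(x_t,z)e\in F_1(x_t)$ by
$$(y_t-z)+\eta\,[\,tu(p)+(1-t)u(p')-u(x_t,z)\,]\,e .$$
The bracket is nonnegative, and it is positive if $p\ne p'$ and $t=1/2$. Hence $F_1$ is cone-convex and rotund.

Choose a subspace $Y_0$ of dimension $k+1$ containing $e$, and let $B_0$ be its unit ball for some Euclidean norm. The map $F=F_1+\eta B_0$ is cone-convex and tends to $F_0$ as $\eta\to0$. Consider distinct points $(x,y+\eta b)$ and $(x',y'+\eta b')$ of its graph. If $(x,y)\ne(x',y')$, then $\varphi_F$ is negative at their midpoint because $F_1$ is rotund. Otherwise $b\ne b'$, so $(b+b')/2-te\in B_0$ for small $t>0$, with the same conclusion. Thus $F$ is rotund.

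If $y_F(\lambda)=y_F(\mu)$, then $\lambda$ and $\mu$ have a common minimizer on $B_0$. Their restrictions to $Y_0$ are then proportional, and they are equal because $\lambda(e)=\mu(e)=1$. Taking $Y_0=Y$ proves the last assertion.

In general, the restrictions of the elements of $\Lambda$ span $Y_0^*$. Choose a $k$-simplex $\Delta_0\subset\Lambda$ whose vertices have linearly independent restrictions. Then $y_F$ is injective on $(1-t)\lambda+t\Delta_0$ for all $\lambda\in\Lambda$ and $0<t\le1$. If $y_F(\lambda)\in W$ and $t$ is small, the image of this simplex lies in $W$. □

**Theorem 2.1:** *Let $F$ be rotund. For every continuous $g:E_F\to\operatorname{int}V$, there exists $F^g\in M_0$ such that*
$$s_{F^g}=g\circ y_F,\qquad S(F^g)=g(E_F).$$
*For every $\varepsilon>0$, there exists $\delta>0$ such that $F^g$ can be chosen with $\rho(F,F^g)<\varepsilon$ whenever $\|g-x_F\|<\delta$.*

**Proof:** Let $\Gamma$ be the graph of $F$. For $\tau>0$, put
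$$P=\{(g(y),\,y-\tau e):y\in E_F\},\qquad L=\overline{\operatorname{co}}\,(\Gamma\cup P).$$
The set $L$ is compact, and each of its points is the barycenter of a probability measure on $\Gamma\cup P$. We regard $L$ as a set-valued map with values $L(x)=\{w:(x,w)\in L\}$. This map need not be continuous or close to $F$, so we modify it without changing the sets $L(x)+C$.

*Step 1: The function $\psi(x,y)=\min\{t:y+te\in L(x)+C\}$ is continuous.* It is finite, convex and lower semicontinuous on $V\times Y$. It is 1-Lipschitz and nonincreasing in $y$, and $\psi\le\varphi_F$. Convexity in $x$ and the Lipschitz bound give continuity on $\operatorname{int}V\times Y$.

We have $L=\operatorname{co}(\overline{\operatorname{co}}\,\Gamma\cup\overline{\operatorname{co}}\,P)$, and $\overline{\operatorname{co}}\,P$ lies over $\operatorname{co}g(E_F)\subset\operatorname{int}V$. Hence every point of $L$ over $\partial V$ belongs to $\overline{\operatorname{co}}\,\Gamma\subset\{\varphi_F\le0\}$. It follows that $\psi=\varphi_F$ on $\partial V\times Y$. Since $\psi\le\varphi_F$ and $\varphi_F$ is continuous, $\psi$ is also upper semicontinuous at these points.

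*Step 2: Construction of $F^g$.* Put $T(x)=\{w\in L(x):\psi(x,w)=0\}$. Given $z\in L(x)$, let $t=\psi(x,z)\le0$, and write $z+te=w+c$ with $w\in L(x)$ and $c\in C$. Then
$$0\ge\psi(x,w)\ge\psi(x,w+c)=0.$$
Thus $w\in T(x)$ and $z\in w+C$. This proves $T(x)+C=L(x)+C$.

Define
$$r=\sup\{\operatorname{dist}(w,F(x)):x\in V,\ w\in T(x)\},\qquad R=\{v\in L(V)-F(V):\|v\|\le r\}.$$
The set $R$ is compact and contains $0$. Put
$$F^g(x)=\{y+\max\{\psi(x,y),0\}\,e:\ y\in F(x)+R\}.$$
By Step 1, $F^g\in M$. By construction,
$$F(x)\cup T(x)\subset F^g(x)\subset L(x)+C .$$
Therefore $F^g(x)+C=L(x)+C$, and $F^g\in M_c$. Since $\psi(x,\cdot)\le r$ on $F(x)+R$, we also have
$$\rho(F,F^g)\le(1+\|e\|)\,r. \tag{2.1}$$

*Step 3: The solutions of $F^g$.* For $\lambda\in\Lambda$, the function $(x,y)\mapsto\lambda(y)$ has exactly one minimizer on $\Gamma\cup P$, namely $(g(y_F(\lambda)),\,y_F(\lambda)-\tau e)$. By the barycentric representation, this is also its only minimizer on $L$. Since $h_{F^g}(x,\lambda)=\min\lambda(L(x))$, we obtain $F^g\in M_0$ and $s_{F^g}=g\circ y_F$.

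*Step 4: The estimate.* A point $p\in\overline{\operatorname{co}}\,\Gamma\setminus\Gamma$ is the barycenter of a probability measure $\mu$ on $\Gamma$ that is not a point mass. Jensen's inequality and rotundity give
$$\varphi_F(p)\le\iint\varphi_F\Big(\frac{a+b}2\Big)\,d\mu(a)\,d\mu(b)<0. \tag{2.2}$$

Let $g_i\to x_F$ and $\tau_i\to0$. Denote the corresponding objects by $P_i,L_i,\psi_i,T_i,r_i$, and take any $x_i\in V$ and $w_i\in T_i(x_i)$. The sets $P_i$ eventually lie in every neighborhood of $\Gamma$, so the sets $L_i$ eventually lie in every neighborhood of the compact set $\overline{\operatorname{co}}\,\Gamma$. Every subsequence of $(x_i,w_i)$ therefore has a cluster point $p\in\overline{\operatorname{co}}\,\Gamma$.

Since $\varphi_F(x_i,w_i)\ge\psi_i(x_i,w_i)=0$, inequality (2.2) forces $p\in\Gamma$. Continuity of $F$ now gives $\operatorname{dist}(w_i,F(x_i))\to0$. Hence $r_i\to0$, and (2.1) completes the proof. □

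**Corollary 2.1:** *Let $m<\infty$. If $\mathcal D$ is dense (respectively, residual) in $\mathcal C(\Lambda,\mathbb R^n)$, then $\{F\in M_0:s_F\in\mathcal D\}$ is dense (respectively, residual) in $M_c$.*

**Proof:** By Lemma 2.2, density follows if we can approximate each rotund $F$ with $y_F$ injective. The maps $\Lambda\to\operatorname{int}V$ form an open set whose closure contains $s_F$. We may therefore choose such a map $f\in\mathcal D$ arbitrarily close to $s_F$, and apply Theorem 2.1 to $g=f\circ y_F^{-1}$.

By Lemma 2.1, the preimage of an open dense set is now open and dense in $M_0$. This gives the assertion about residual sets. □

**Remark 2.1:** Every Peano continuum (nonempty compact connected locally connected set) $A\subset\operatorname{int}V$ is the solution set of a problem in $M_0$. Indeed, by Lemma 2.2 we may choose a rotund $F$ for which $E_F$ contains an arc. The theorems of Tietze and Hahn–Mazurkiewicz give a continuous map $g$ of $E_F$ onto $A$, and then $S(F^g)=A$. Thus holes of every degree $1\le j<n$ occur with only two criteria, even when all solutions are essential.

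## 3 Essential Holes of Weakly Efficient Solution Set

**Definition 3.1:** Let $F\in M'\subset M$. A class $\xi\in H^j(S(F))$ is *essential relative to $M'$* if it has an extension $\tilde\xi\in H^j(O)$ to an open set $O\supset S(F)$ in $\mathbb R^n$ such that
$$S(F')\subset O\quad\text{and}\quad\tilde\xi|_{S(F')}\ne0$$
for all $F'\in M'$ close enough to $F$. An essential class of degree $j\ge1$ is called an *essential hole*.

By Lemma 1.1 and continuity of cohomology, the choice of extension does not matter. For the same reasons, whenever $O$ is open and $\xi\in H^j(O)$, the set
$$\mathcal Z(O,\xi)=\{F\in M_c:S(F)\subset O,\ \xi|_{S(F)}=0\} \tag{3.1}$$
is open in $M_c$.

**Remark 3.1:** Every neighborhood of a component of $S(F)$ contains a relatively clopen subset of $S(F)$ that contains the component. Hence a component is essential in the sense of [9] exactly when the characteristic function of every such clopen set is an essential class in $H^0(S(F))$ relative to $M$.

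We first show that essential holes require both restricted perturbations and set-valued objectives.

**Theorem 3.1:**

(1) *No $F\in M$ has an essential hole relative to $M$.*

(2) *No $f\in M_s$ has an essential hole relative to $M_s$, or therefore relative to $M_c$.*

**Proof:**

(1) Let $O\supset S(F)$ be open, and choose $d>0$ such that $O$ contains the $3d$-neighborhood of $S(F)$. Given $\eta>0$, choose a finite set $A\subset V$ such that each $x\in V$ satisfies $d_H(F(x),F(a))<\eta$ for some $a\in A$. For this $a$, we have $F(x)+\eta e\subset F(a)+\operatorname{int}C$.

Surround the points of $A$ by disjoint open balls of radius less than $d$. Let $\theta:V\to[0,1]$ be continuous, equal to $0$ on $A$ and to $1$ outside the balls. All solutions of $F'=F+\eta\theta e$ lie in the balls. For small $\eta$, Lemma 1.1 shows that the balls meeting $S(F')$ lie in $O$. The restriction $H^j(O)\to H^j(S(F'))$ factors through the cohomology of their union, so it is zero for $j\ge1$.

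(2) We use a classical retraction argument. Put $f'(z)=f(z)+\eta|z|^2e$ with $\eta>0$. For $x\in V$, the strictly convex function
$$z\mapsto\max_{\lambda\in\Lambda}\lambda(f'(z)-f'(x))$$
has a unique minimizer $r(x)$ on $V$. This minimizer is weakly efficient and depends continuously on $x$. If $x\in S(f')$, the function is nonnegative and vanishes at $x$, so $r(x)=x$. Thus $S(f')$ is a retract of $V$ and is contractible, however small $\eta$ is. □

**Example 3.1:** Let $V=[-7,7]^2$, $Y=\mathbb R^2$, $C=\mathbb R^2_+$ and $e=(1,1)$. For $|t|\le2$, put
$$\gamma(t)=(t^2-1,\ t^3-t),\qquad f_\pm(x,t)=|x-\gamma(t)|^2+200(t\pm2)^2,$$
and let $F(x)=\{(f_+(x,t),f_-(x,t)):|t|\le2\}$. The second derivative of $f_\pm$ in the direction $(a,b)\in\mathbb R^2\times\mathbb R$ is
$$2|a-b\gamma'(t)|^2+2b^2\big(200-\langle x-\gamma(t),\gamma''(t)\rangle\big).$$
The inner product is at most $176$, so $f_\pm$ are convex and $F\in M_c$. Direct minimization gives $F\in M_0$ and $s_F(w,1-w)=\gamma(2-4w)$.

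Thus $S(F)$ is a piece of a nodal cubic. It crosses itself transversally at $t=\pm1$, and its loop winds once around $(-1/2,0)$. The crossing and the winding number persist under uniformly small changes of the curve. By Lemma 2.1 and the openness of (3.1), the generator of $H^1(\mathbb R^2\setminus\{(-1/2,0)\})$ restricts to an essential hole relative to $M_c$.

To construct such crossings in higher degrees, we need a standard cup product argument.

**Lemma 3.1:** *Let $D\subset\mathbb R^n$ be the closed ball of radius $\varepsilon$ about $0$, and let $U=\mathbb S^{j-1}\times D$. Suppose that $f:U\to\mathbb R^n$ is continuous and $|f(q,z)-z|<\varepsilon$ on $U$. Then restriction from $U$ to $Q=f^{-1}(0)$ is injective in cohomology. In particular, $Q\ne\emptyset$, and restriction is also injective in reduced cohomology.*

**Proof:** If $\xi\in H^i(U)$ vanishes on $Q$, it vanishes on an open neighborhood $W$ of $Q$. We now work in singular cohomology. Let $\mu$ generate $H^n(\mathbb R^n,\mathbb R^n\setminus\{0\})$. By excision, the class
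$$\xi\smile f^*\mu\in H^{i+n}(U,U\setminus Q)\cong H^{i+n}(W,W\setminus Q)$$
is zero. The straight-line homotopy from $f$ to the projection $\pi:U\to D$ has no zero on $\mathbb S^{j-1}\times\partial D$. Hence $\xi\smile\pi^*\mu=0$ in $H^{i+n}(U,\mathbb S^{j-1}\times\partial D)$. The Künneth formula gives $\xi=0$. □

**Lemma 3.2:** *Let $1\le j\le\min\{n-1,2k-n+1\}$. Put $\Pi=\{0\}\times\mathbb R^{n-j-1}\subset\mathbb R^n$, and let $\omega$ generate $H^j(\mathbb R^n\setminus\Pi)$. There are cells $A_1,A_2$ of dimension at most $k$ and continuous maps $\alpha_i:A_i\to\mathbb R^n\setminus\Pi$ such that $\omega$ restricts to a nonzero class on $\beta_1(A_1)\cup\beta_2(A_2)$ for all continuous $\beta_i$ close enough to $\alpha_i$.*

**Proof:** Since $0\le n-j-1\le2(k-j)$, we can write $n-j-1=a+b$ with integers $0\le a,b\le k-j$. Let $u_0$ denote the first coordinate of $u\in\mathbb S^j\subset\mathbb R^{j+1}$. Define
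$$A_1=\{u\in\mathbb S^j:u_0\ge-\tfrac12\}\times[-1,1]^a,\qquad \alpha_1(u,p)=((2+u_0)u,\ p,\ 0),$$
$$A_2=\{v\in\mathbb S^j:v_0\le\tfrac12\}\times[-1,1]^b,\qquad \alpha_2(v,q)=((2-v_0)v,\ 0,\ q).$$
Both images have distance at least $3/2$ from $\Pi$.

Consider $d(z_1,z_2)=\alpha_1(z_1)-\alpha_2(z_2)$ on $A_1\times A_2$. Its zero set is the $(j-1)$-sphere
$$Q_0=\{u=v,\ u_0=0,\ p=0,\ q=0\},$$
which avoids the boundary. At a point of $Q_0$, the derivative of $d$ is
$$(\dot u,\dot p,\dot v,\dot q)\mapsto\big(2(\dot u-\dot v)+(\dot u_0+\dot v_0)u,\ \dot p,\ -\dot q\big),\qquad \dot u,\dot v\perp u .$$
It is surjective, as one sees by taking first $\dot v=-\dot u$ and then $\dot u=\dot v=(1,0,\dots,0)$. Proper submersions are locally trivial. Hence there is a closed ball $D$ about $0$, of radius $\varepsilon<1$, such that $U=d^{-1}(D)$ can be identified with $Q_0\times D$, with $d$ as the projection.

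Suppose $\|\beta_i-\alpha_i\|<\varepsilon/2$. Then Lemma 3.1 applies to
$$Q=\{(z_1,z_2)\in U:\beta_1(z_1)=\beta_2(z_2)\}.$$

For a nonempty compact $K\subset U$, let $J(K)$ be obtained by attaching the two ends of $K\times[0,1]$ to $A_1$ and $A_2$ by the coordinate projections. Since the $A_i$ are contractible, the Mayer–Vietoris sequence gives an isomorphism $H^j(J(K))\cong\tilde H^{j-1}(K)$, natural with respect to inclusions. Therefore
$$H^j(J(U))\to H^j(J(Q))\quad\text{is injective.} \tag{3.2}$$

Define $\Theta_\alpha:J(U)\to\mathbb R^n$ by $\alpha_i$ on $A_i$ and by $(1-t)\alpha_1(z_1)+t\alpha_2(z_2)$ on the cylinder. Define $\Theta_\beta$ in the same way. By the choice of $\varepsilon$, both maps avoid $\Pi$, and so does the straight-line homotopy between them.

The hemisphere $\{u_0\ge0,\ p=0\}$, the cylinder $Q_0\times[0,1]$ and the hemisphere $\{v_0\le0,\ q=0\}$ form a $j$-sphere in $J(U)$. On this sphere, $\Theta_\alpha$ followed by the natural homotopy equivalence $\mathbb R^n\setminus\Pi\to\mathbb S^j$ merely collapses the cylinder onto the equator, so it has degree $\pm1$. Thus $\Theta_\beta^*\omega=\Theta_\alpha^*\omega\ne0$.

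By (3.2), this class remains nonzero on $J(Q)$. Since $\Theta_\beta(J(Q))=\beta_1(A_1)\cup\beta_2(A_2)$, the lemma follows. □

**Theorem 3.2:** *Let $1\le j\le\nu$ and $N\ge1$. For all $F$ in an open dense subset of $M_c$, the space $H^j(S(F))$ has an $N$-dimensional subspace whose nonzero elements are essential relative to $M_c$.*

**Proof:** Let $\mathcal U\subset M_c$ be nonempty and open. It suffices to find a nonempty open subset of $\mathcal U$ on which the conclusion holds.

Choose an integer $k\le m-1$ with $j\le2k-n+1$. Take $F\in\mathcal U$ as in Lemma 2.2, and write $E=E_F$. Move $x_F$ slightly towards an interior point of $V$. By Theorem 2.1, we obtain a map $g_0$ and a number $\delta>0$ such that every $g\in\mathcal C(E,\mathbb R^n)$ with $\|g-g_0\|<2\delta$ takes values in $\operatorname{int}V$ and admits $F^g\in\mathcal U$.

Let $y_0$ maximize the first coordinate of $g_0$. After translating $V$, we may assume that $g_0(y_0)=0$. Let $B$ be the open ball of radius $\delta$ about $0$. Choose distinct points $c_1,\dots,c_N\in B$ on the positive first coordinate axis, and put
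$$\Pi_l=c_l+\Pi,\qquad O=\mathbb R^n\setminus\bigcup_{l}\Pi_l .$$
The set $O$ contains the half-space $\{x_1\le0\}$, and hence contains $g_0(E)$. The set $O\cap B$ is path connected because the planes have codimension at least two.

Let $\omega_l\in H^j(O)$ be the restriction of a generator of $H^j(\mathbb R^n\setminus\Pi_l)$. Choose an open ball $B_l\subset B$ about $c_l$ that misses the other planes. By scaling and translating the maps of Lemma 3.2, we obtain maps $\alpha_{li}:A_i\to B_l\setminus\Pi_l$, $i=1,2$, with the property stated there for $\omega_l$.

We now insert these maps into $g_0$. Take a continuous $\theta:E\to[0,1]$ that is supported in $g_0^{-1}(B)$ and equals $1$ on an open neighborhood $W$ of $y_0$. By Lemma 2.2, $y_F$ embeds some $k$-simplex into $W$. In this simplex choose $2N$ disjoint cells $\Delta_{li}$ homeomorphic to $A_i$. Identify $A_i$ with $\Delta_{li}$ and, through $y_F$, with $E_{li}=y_F(\Delta_{li})$. Choose:

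- retractions $r_{li}:E\to E_{li}$, which exist by Tietze's theorem;
- continuous functions $\theta_{li}:E\to[0,1]$, equal to $1$ on $E_{li}$, with pairwise disjoint supports in $W$;
- homotopies $K_{li}:A_i\times[0,1]\to O\cap B$ from the constant map $0$ to $\alpha_{li}$, which exist because $A_i$ is contractible and $O\cap B$ is path connected.

Define
$$g(y)=(1-\theta(y))g_0(y)+\sum_{l,i}K_{li}(r_{li}(y),\theta_{li}(y)).$$
At each point at most one term is nonzero, so $g(E)\subset O$. Wherever $g\ne g_0$, both values lie in $B$, so $\|g-g_0\|<2\delta$. Thus $F^g\in\mathcal U$, $S(F^g)\subset O$, and $s_{F^g}=\alpha_{li}$ on $\Delta_{li}$.

By Lemmas 1.1, 2.1 and 3.2, $F^g$ has an open neighborhood $\mathcal U'\subset\mathcal U$ with two properties. First, $S(F')\subset O$ for all $F'\in\mathcal U'$. Second, for $F'\in\mathcal U'\cap M_0$, each set
$$Z_l=s_{F'}(\Delta_{l1}\cup\Delta_{l2})\subset S(F')$$
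lies in $B_l$ and satisfies $\omega_l|_{Z_l}\ne0$.

For $l'\ne l$, we have $\omega_{l'}|_{Z_l}=0$, because the ball $B_l$ misses $\Pi_{l'}$. Hence every nontrivial linear combination $\xi$ of the $\omega_l$ is nonzero on $S(F')$ for all $F'\in\mathcal U'\cap M_0$. The open set $\mathcal U'\cap\mathcal Z(O,\xi)$ therefore misses the dense set $M_0$, and is empty. This proves the conclusion at every point of $\mathcal U'$. □

The range of degrees in Theorem 3.2 cannot be enlarged, even for a single problem.

**Theorem 3.3:** *If $j\ge1$ and $j>\nu$, then no $F\in M_c$ has an essential hole of degree $j$ relative to $M_c$.*

**Proof:** It is enough to show that $H^j(S(F))=0$ for a dense set of $F\in M_c$. This is automatic if $j\ge n$. Otherwise $m<\infty$, and $k=m-1$ satisfies $2k-n\le j-2$ and $k<n$.

Identify $\Lambda$ with a $k$-simplex. Consider maps $f:\Lambda\to\mathbb R^n$ that are affine on the simplices of some triangulation and send any $n+1$ or fewer vertices to affinely independent points. These maps are dense in $\mathcal C(\Lambda,\mathbb R^n)$, and they are injective on each simplex.

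If two simplices $\Delta,\Delta'$ have at most $n+1$ vertices altogether, then $f$ is injective on their union. Otherwise their images affinely span $\mathbb R^n$, so $\dim(f(\Delta)\cap f(\Delta'))\le2k-n$. Let $\Sigma'$ be the union of the intersections of this second kind, and put $\Sigma=f^{-1}(\Sigma')$. Both are polyhedra of dimension at most $j-2$, where negative dimension means empty.

The map $f:(\Lambda,\Sigma)\to(f(\Lambda),\Sigma')$ is a relative homeomorphism. Since $H^{j-1}(\Sigma)=H^j(\Lambda)=0$, we get
$$H^j(f(\Lambda),\Sigma')\cong H^j(\Lambda,\Sigma)=0 .$$
Since also $H^j(\Sigma')=0$, it follows that $H^j(f(\Lambda))=0$. Corollary 2.1 completes the proof. □

**Example 3.2:** Let $n=3$ and $m=2$. By Remark 2.1, any circle in $\operatorname{int}V$ is the solution set of a cone-convex problem all of whose solutions are essential. Since $\nu=0$, its hole is not essential. With one more criterion, $\nu=2$, and an open dense set of cone-convex problems has essential holes in degrees one and two.

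## 4 Weakly Efficient Solution Set of Most Cone-Convex Problems

**Theorem 4.1:** *There is a dense residual set $\mathcal R\subset M_c$ such that every $F\in\mathcal R$ has the following properties.*

(1) *$F$ is essential relative to $M$, and $S(F)$ is a Peano continuum.*

(2) *Every nonzero class in every $H^j(S(F))$ is essential relative to $M_c$.*

(3) *For $j\ge1$,*
$$\dim_{\mathbb Q}H^j(S(F))=\begin{cases}\infty,&\text{if } j\le\min\{n-1,\,2m-n-1\},\\ 0,&\text{otherwise.}\end{cases}$$

(4) *If $m<\infty$, then $S(F)$ has topological and Hausdorff dimension $\min\{n,m-1\}$. If $n\ge2m-1$, it is an $(m-1)$-cell.*

*In particular, for $F\in\mathcal R$, the set $S(F)$ is contractible if and only if $n=1$ or $n\ge2m-1$.*

**Proof:** Since $M_c$ is complete, it suffices to obtain each property on a residual set.

(1) This holds on $M_0$. The first assertion is in Lemma 2.1. For the second, $S(F)$ is a continuous image of the compact, connected, locally connected space $\Lambda$.

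(2) We follow the idea of Fort's theorem [3]. Let $O$ range over the finite unions of open balls with rational centers and radii. Each $H^j(O)$ is finite-dimensional over $\mathbb Q$, so there are only countably many corresponding open sets $\mathcal Z(O,\xi)$. Their boundaries are nowhere dense.

Let $F$ avoid all these boundaries. A nonzero class on $S(F)$ extends to a class $\xi$ on one of the sets $O$. Then $F$ lies neither in $\mathcal Z(O,\xi)$ nor on its boundary, so a neighborhood of $F$ misses $\mathcal Z(O,\xi)$. By Lemma 1.1, the class is essential.

(3) For $j\le\nu$, intersect the open dense sets of Theorem 3.2 over all $N$. For $j>\nu$, combine (2) with Theorem 3.3.

(4) For a residual set of $f\in\mathcal C(\Lambda,\mathbb R^n)$, the image $f(\Lambda)$ has topological and Hausdorff dimension $\min\{n,\dim\Lambda\}$ (see [1]). If $n\ge2\dim\Lambda+1$, the embeddings are residual [7, Chapter V]. Apply Corollary 2.1 to both statements.

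Finally, if $n=1$, the connected set $S(F)$ is an interval. If $n\ge2m-1$, it is a cell. In all other cases $H^1(S(F))\ne0$ by (3). □

In the smallest case with essential holes, we can also determine the homeomorphism type. The occurrence of the carpet as the typical planar Peano continuum goes back to Mazurkiewicz [10]. We include a proof of the form of this fact that we need.

**Theorem 4.2:** *If $m=n=2$, then $S(F)$ is homeomorphic to the Sierpiński carpet for all $F$ in a dense residual subset of $M_c$.*

**Proof:** By Whyburn's theorem [12], a one-dimensional planar Peano continuum without local cut points is homeomorphic to the carpet. By Theorem 4.1 and Corollary 2.1, it remains to show that $f([0,1])$ has no local cut point for a residual set of $f\in\mathcal C([0,1],\mathbb R^2)$.

Call a nondegenerate closed subinterval of $[0,1]$ rational if its endpoints are rational. We claim that the following properties hold on a residual set.

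(a) Every point has at most two preimages.

(b) For disjoint rational intervals $I,I'$, the set $f(I)\cap f(I')$ is not a singleton.

(c) For every $t\in(0,1)$ and $\varepsilon>0$, there are $u<t<v$ with $v-u<\varepsilon$ and $f(u)=f(v)$.

For (a), fix three disjoint rational intervals. The condition that their images have no common point is open, and it holds for polygonal paths in general position.

For (b) and (c), we use the fact that a transversal crossing of two segments persists, at nearby parameter values, under uniformly small continuous perturbations. Fix $I$ and $I'$. Disjointness of their images is an open condition. If the images meet, a small change of $f$ creates transversal crossings at two different points. Thus (b), for this pair, holds on a set with dense interior.

For (c), fix $i\ge3$. Cover $[1/i,1-1/i]$ by finitely many very short intervals $(u_l,v_l)$, whose endpoints are all distinct and lie in $(0,1)$. The points $f(u_l)$ and $f(v_l)$ are close. A small change of $f$ on disjoint neighborhoods of the endpoints therefore makes the branches at $u_l$ and $v_l$ cross transversally, for every $l$. All sufficiently close maps then satisfy (c) for $\varepsilon=1/i$ and $t\in[1/i,1-1/i]$. Intersecting over $i$ proves the claim.

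Now let $f$ satisfy (a)–(c). Let $W$ be a connected relatively open subset of $f([0,1])$, and let $p\in W$. Around the one or two preimages $t_l$ of $p$, choose disjoint rational intervals $I_l$ that are neighborhoods of $t_l$ in $[0,1]$ and satisfy $f(I_l)\subset W$. Each set $f(I_l\setminus\{t_l\})$ is connected. This follows from (c) if $0<t_l<1$, and is clear otherwise. If there are two such sets, they meet by (b).

Thus $W_0=\bigcup_l f(I_l)$ is a neighborhood of $p$ in $W$, and $W_0\setminus\{p\}$ is connected. In any separation of $W\setminus\{p\}$, this connected set would lie on one side, and adding $p$ to that side would separate $W$. Hence $W\setminus\{p\}$ is connected, and $p$ is not a local cut point. □
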